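# An $n^{3/2}$ lower bound on the worst-case settling time of two reciprocal fixed-time consensus protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Wang proposed two fixed-time consensus protocols that divide an adaptive gain, with adaptation rate $\rho$ and leakage $\lambda$, by a local disagreement. For $n$ agents and small leakage, they stated consensus times of order $\sqrt{n/\rho}$ for the edge-based protocol and $1/\sqrt\rho$ for the node-based one. We show that both statements fail, and we determine the correct order. For unit weights and $\lambda\le\sqrt\rho/n$, the worst-case consensus time is $\Theta(n^{3/2}/\sqrt\rho)$. The worst case is taken over all connected graphs for the edge-based protocol, and over connected graphs of maximum degree at most three for the node-based one. On the same classes, the least ratio $\rho/\lambda^2$ that guarantees fixed-time consensus is of order $n^2$. Solutions are continued through singularities by sliding, and the lower bounds carry over to the smooth regularizations of the protocols. The slow solutions discard their accumulated gain and restart a number of times proportional to $n$.

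**Keywords:** multi-agent system; fixed-time consensus; lower bound; sliding solution; shooting method

## 1. Introduction

The time that a multi-agent system needs to reach agreement depends on its network. For the linear protocol it is governed by the algebraic connectivity $\lambda_2$ (Olfati-Saber and Murray, 2004), and it is of order $n^2$ on a path. With memory and an estimate of $n$, approximate averaging is possible in linear time (Olshevsky, 2014).

Fixed-time consensus asks for exact agreement by a deadline that is valid for all initial states. The usual designs combine a sublinear and a superlinear feedback, following Polyakov (2012); see Parsegov et al. (2013) and Zuo and Tie (2014). Zuo et al. (2023) gave adaptive protocols that reach a residual set in a time that can be estimated without global information.

Chen, Wang and Wang (2021), cited below as CWW, introduced another mechanism. A reciprocal feedback makes a Lyapunov function behave like a damped oscillator, whose first zero does not depend on the amplitude. Their Theorem 3 states a consensus time independent of the graph, and their Theorem 4 states an average consensus time of order $\sqrt n$. We know of no later estimates for these protocols.

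The proofs in CWW let every gain dissipate energy until consensus. However, a gain stops dissipating when its own disagreement reaches zero. This effect changes the order of the consensus time. On unit-weight graphs the diameter and $\lambda_2^{-1/2}$ are both $O(n)$, yet the protocols can need time $n^{3/2}$. The contributions are the following.

- A comparison theorem is proved for gains that expire at different times. Without leakage, its constant is optimal.
- Both protocols are shown to achieve fixed-time consensus on every connected graph under corrected gain conditions, with explicit bounds.
- Solutions with consensus time of order $n^{3/2}/\sqrt\rho$ are constructed on paths and combs. For the edge-based protocol on any weighted path, the upper and lower bounds are within a factor of two when $\lambda=0$.
- A ratio $\rho/\lambda^2$ of order $n^2$ is shown to be necessary in the worst case, and the lower bounds are transferred to the regularized protocols.

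The single-gain comparison is due to CWW. The other borrowed tools are equivalent control (Utkin, 1992), sticky collisions (Brenier and Grenier, 1998), adjoint equations, and shooting by transversal exit (Ważewski, 1947). The energy identity is a form of the second-moment identity for logarithmic attraction; see Calvez and Corrias (2013) for such particle systems.

**Notations:** The graph is connected and undirected, with $n\ge2$ nodes, weights $a_{ij}$ and Laplacian $L$. Its least positive weight is $\kappa$, and $d=\max_i\sum_ja_{ij}$. The coordinate vectors are $e_i$. Positive constants $c,C$ may change from line to line.

## 2. Problem Formulation

Consider scalar agents $\dot x_i=u_i$ with gains
$$\dot\theta_i=-\lambda\theta_i+\rho q_i(x),\qquad q_i(x)=\sum_j a_{ij}(x_j-x_i)^2,\qquad \theta_i(0)=0,$$
where $\rho>0$ and $\lambda\ge0$. Put $\varphi_\gamma(z)=z/(z^2+\gamma)$. The edge-based and node-based protocols are
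$$u_i=\sum_ja_{ij}(\theta_i+\theta_j)\varphi_\gamma(x_j-x_i),\tag{E}$$
$$u_i=-\theta_i\varphi_\gamma((Lx)_i).\tag{N}$$
Theorems 4 and 3 of CWW, respectively, concern $\gamma=0$. The case $\gamma>0$ is the regularization that they recommend. We take $\gamma=0$ unless stated otherwise.

Both closed loops have the form
$$\dot x=-\sum_kf_kb_k,\quad f_k=\Theta_k\varphi_\gamma(z_k),\quad z_k=\langle b_k,x\rangle,\quad \dot\Theta_k=-\lambda\Theta_k+\rho Q_k(x),\tag{1}$$
where the vectors $b_k$ span a Euclidean space $H$, and consensus means $x=0$ in $H$.

- For (E), subtract the conserved average and take $H=\mathbf 1^\perp$. An index $k$ is an edge $\{i,j\}$, with $b_k=e_j-e_i$, $\Theta_k=a_{ij}(\theta_i+\theta_j)$ and $Q_k=a_{ij}(q_i+q_j)\ge2a_{ij}^2z_k^2$.
- For (N), take $H=\mathbb R^n/\mathbb R\mathbf 1$ with $\langle x,y\rangle=x^{\mathsf T}Ly$. An index is a node, with $b_i=e_i$, $\Theta_i=\theta_i$ and $Q_i=q_i\ge z_i^2/d$.

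Throughout, $V=\|x\|^2$ in the norm of $H$.

**Definition 1.** An index is *closed* when $z_k=0$, and *open* otherwise. A *sliding solution* is a continuous trajectory in which closed indices remain closed and, between closing times,
$$\dot x=-P\sum_{k\text{ open}}f_kb_k.$$
Here $P$ is the orthogonal projection onto $\{z_k=0\text{ for all closed }k\}$. The supremum of the consensus time over all initial states is denoted by $T^*$. An initial state is *nondegenerate* if all $Q_k(x(0))$ are positive.

Equivalently, (1) holds with $f_k$ replaced by an equivalent control for each closed index. Under (E), neighbours that meet move as one cluster, at the mean of the inputs that its members receive from open edges. Under (N), a closed node stays at the weighted mean of its neighbours, and open nodes obey (N). Fixed-time consensus means $T^*<\infty$.

**Lemma 1.** *Every initial state has a unique sliding solution on $[0,\infty)$. It is locally absolutely continuous, and*
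$$\dot V=-2\sum_{k\text{ open}}\Theta_k.\tag{2}$$

*Proof.* Starting at a time $t_0$, the equation is smooth as long as the open $z_k$ keep their signs. Taking the inner product with $x$ gives (2). Hence $x$ and $\Theta$ are bounded on bounded intervals. Moreover,
$$\frac d{dt}\langle x(t_0),x(t)\rangle=-\sum_{k\text{ open}}|z_k(t_0)|\,|f_k(t)|.$$
If the maximal interval is finite, the $f_k$ are therefore integrable on it. Then $x$ has a limit, at which a further index must close. This can happen only finitely often. ∎

For $\gamma>0$ we also have $\dot V\le0$, so solutions are global. The next lemma shows in particular that, from a nondegenerate state, they converge to the sliding solution as $\gamma\to0$.

**Lemma 2.** *Let $x$ be a sliding solution. Let $x^\nu$ be solutions with parameters $\gamma_\nu\ge0$, where $\gamma_\nu\to0$ and $x^\nu(0)\to x(0)$, and let $t_\nu\le\bar t<\infty$. Suppose that $\sup_{[0,t_\nu]}|z_k^\nu|\to0$ for every $k$ with $Q_k(x(0))=0$. Then $\sup_{[0,t_\nu]}\|x^\nu-x\|\to0$.*

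*Proof.* All time intervals below are intersected with $[0,t_\nu]$. Let $t_0$ be zero or a closing time of $x$. Let $Z$ be the set of indices closed at $t_0$, and let $P$ be the corresponding projection. Put $y=Px^\nu$ and $w=x^\nu-y$.

While the $|z_k^\nu|$ with $k\notin Z$ are bounded away from zero, we have $|f_k^\nu|\le Ct$ for these $k$, and
$$\dot y=-P\sum_{k\notin Z}f_k^\nu b_k,\qquad \frac12\frac d{dt}\|w\|^2\le-\sum_{k\in Z}f_k^\nu z_k^\nu+Ct\|w\|.\tag{3}$$
Every product $f_k^\nu z_k^\nu$ is nonnegative. Thus, in a fixed ball around $x(t_0)$, the quantity $\|y-x(t_0)\|+\|w\|$ grows at a rate bounded uniformly in $\nu$. This has two consequences.

- Taking $t_0=0$, we get $\Theta_k^\nu(t)\ge ct$ on $[0,\bar t]$ for large $\nu$, whenever $Q_k(x(0))>0$.
- For $t_0>0$, uniform convergence on $[0,t_0-h]$ for every $h>0$ implies uniform convergence on $[0,t_0]$.

It remains to extend convergence from $[0,t_0]$ to $[0,t_1]$, for any $t_1$ before the next closing time. Stop $x^\nu$ if it leaves a small tube around $x$ in which the $|z_k|$, $k\notin Z$, are bounded below.

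Fix a small $\delta>0$. The vector $w$ lies in the span of $\{b_k:k\in Z\}$, so $\delta/2\le\|w\|\le\delta$ implies $|z_k^\nu|\ge c\delta$ for some $k\in Z$. For large $\nu$, the hypothesis forces $Q_k(x(0))>0$ for this index. Then $f_k^\nu z_k^\nu\ge\Theta_k^\nu/2\ge ct/2$, and the derivative of $\|w\|^2$ in (3) is negative. Hence $\|w\|$ cannot reach $\delta$, and $w\to0$ uniformly.

Now $(y,\Theta^\nu)$ solves the Lipschitz equation for $(x,\Theta)$ up to a vanishing error. Gronwall's inequality gives convergence and shows that the tube is not left. Induction over the closing times finishes the argument. ∎

## 3. Fixed-time convergence with expiring gains

Let $\tau(\Omega)$ be the first zero of the solution of
$$\ddot V+\lambda\dot V+\Omega V=0\tag{4}$$
with $V(0)=1$ and $\dot V(0)=0$. It is infinite if $\Omega\le\lambda^2/4$. The ratio $r=-\dot V/(\Omega V)$ satisfies $\dot r=1-\lambda r+\Omega r^2$. Hence, if $\epsilon=\lambda^2/(4\Omega)<1$,
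$$\tau(\Omega)=\int_0^\infty\frac{dr}{1-\lambda r+\Omega r^2}=\frac{\pi/2+\arcsin\sqrt\epsilon}{\sqrt{\Omega(1-\epsilon)}}\ge\frac{\pi}{2\sqrt\Omega}.\tag{5}$$

We now consider finitely many gains, of which the $k$th acts only until a time $T_k$.

**Theorem 1.** *Let $V>0$ and $G_k\ge0$ be absolutely continuous on $[0,T]$. Let $T_k\in[0,T]$, $\Omega_k>0$ and $I(t)=\{k:t<T_k\}$. Suppose that, for some functions $w_k\ge0$ and almost every $t$,*
$$\dot V\le-\sum_{k\in I(t)}G_k,\qquad \dot G_k\ge-\lambda G_k+\Omega_kw_k^2,\qquad \sqrt V\le\sum_{k\in I(t)}w_k.$$
*Put $\epsilon_k=\lambda^2/(4\Omega_k)$. If $\varepsilon=\sum_k\epsilon_k<1$, then*
$$T\le\frac{\sum_k(1-\epsilon_k)\tau(\Omega_k)}{1-\varepsilon}\le\frac{\pi}{2(1-\sqrt\varepsilon)}\sum_k\Omega_k^{-1/2}.\tag{6}$$

*Proof.* The set $I(t)$ is nonempty for $t<T$, because $V>0$. Solve backwards the system
$$\dot p=\Big(\sum_{k\in I(t)}\frac1{\Omega_kp_k}\Big)^{-1},\qquad \dot p_k=\lambda p_k-p\quad(t<T_k),$$
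with $p(T)=1$ and $p_k=0$ on $[T_k,T]$. Set $\dot p=0$ if $p_k\le0$ for some $k\in I(t)$. The right side is then globally Lipschitz in the unknowns, so the solution exists on $[0,T]$.

On a final interval where $p>0$, we have $p_k>0$ for $k\in I(t)$. There the function $J=pV-\sum_kp_kG_k$ satisfies
$$\dot J\le\dot p\,V-\sum_{k\in I(t)}\Omega_kp_kw_k^2\le0,$$
by the Cauchy–Schwarz inequality. Thus $pV\ge J\ge V(T)>0$, and $p$ is positive on all of $[0,T]$.

For $k\in I(t)$, put $r_k=p_k/p$ and $\alpha_k=\dot p/(\Omega_kp_k)$. The $\alpha_k$ are positive and sum to one, and
$$-\dot r_k=1-\lambda r_k+\alpha_k\Omega_kr_k^2.$$
Expanding gives
$$-(1-\epsilon_k)\dot r_k-(\alpha_k-\epsilon_k)(1-\lambda r_k+\Omega_kr_k^2)=(1-\alpha_k)\Big(1-\frac{\lambda r_k}2\Big)^2\ge0.$$
Divide by the positive quantity $1-\lambda r_k+\Omega_kr_k^2$ and integrate. By (5),
$$\int_0^{T_k}(\alpha_k-\epsilon_k)\,dt\le(1-\epsilon_k)\tau(\Omega_k).$$
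Summing over $k$ gives the first inequality in (6). The second follows from
$$(1-\epsilon_k)\tau(\Omega_k)\le\frac{\pi/2+\sqrt{\epsilon_k}}{\sqrt{\Omega_k}}\le\frac{\pi(1+\sqrt\varepsilon)}{2\sqrt{\Omega_k}}.\qquad∎$$

**Remark 1.** For one gain, the bound is the exact time $\tau(\Omega_1)$. For $\lambda=0$ it is $\sum_k\tau(\Omega_k)$, the time needed if the oscillators run one after another, each starting from rest. Section 5 shows that the protocols can behave in this way.

## 4. Upper bounds on the consensus time

**Theorem 2.** *On every connected graph, protocol* (E) *achieves fixed-time average consensus if $\rho>\lambda^2n^2/(96\kappa^2)$, and*
$$T^*\le\frac{\pi^2}{32}\cdot\frac{n^{3/2}}{\kappa\sqrt\rho-\lambda n/\sqrt{96}}.$$
*Protocol* (N) *achieves fixed-time consensus if $\rho>\lambda^2dn^2/(16\kappa)$, and*
$$T^*\le\frac{\pi}{3\sqrt2}\cdot\frac{n^{3/2}}{\sqrt{\kappa\rho/d}-\lambda n/4}.$$

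*Proof.* Let $T$ be any finite time before consensus. We apply Theorem 1 with $G_k=2\Theta_k$, and with $T_k$ the smaller of $T$ and the closing time of $k$. By (2), its first hypothesis holds for any subset of the indices.

For (E), use the edges of a spanning tree. Suppose that edge $k$ has weight $a_k$ and splits the tree into parts of sizes $m_k$ and $n-m_k$. Then $x=\sum_kz_kv_k$, where $v_k$ is the centred indicator of one part, and
$$\|v_k\|^2=\mu_k:=m_k(n-m_k)/n.$$
The hypotheses therefore hold with
$$w_k=\sqrt{\mu_k}\,|z_k|,\qquad \Omega_k=4\rho a_k^2/\mu_k.\tag{7}$$

For $1\le i\le n/2$, at most $n-2i+1$ tree edges have at least $i$ nodes on each side. Indeed, if such edges exist, they form a subtree. Two of its ends carry disjoint branches, each with at least $i-1$ other edges. The path attains equality for every $i$, so
$$\sum_k\mu_k\le\sum_{m=1}^{n-1}\frac{m(n-m)}n\le\frac{n^2}6,\qquad \sum_k\sqrt{\mu_k}\le\sum_{m=1}^{n-1}\sqrt{\frac{m(n-m)}n}\le\frac\pi8n^{3/2}.$$
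The last step compares the trapezoidal sum of a concave function with its integral. Substituting in (6) proves the first claim.

For (N), use the indices $i\ne1$. Since $\sum_iz_i=0$, we have $x=\sum_{i\ne1}z_iv_i$ in $H$, where $Lv_i=e_i-e_1$. The number $R_i=\|v_i\|^2$ is the effective resistance between $i$ and $1$, and it is at most $\operatorname{dist}(i,1)/\kappa$. Take $w_i=\sqrt{R_i}\,|z_i|$ and $\Omega_i=2\rho/(dR_i)$.

The $m$th nearest node to node 1 is at distance at most $m$. Hence $\sum R_i\le n^2/(2\kappa)$ and $\sum\sqrt{R_i}\le2n^{3/2}/(3\sqrt\kappa)$. Now (6) gives the second claim. ∎

**Remark 2.**

- For (E) with unit weights, $\sum_kQ_k\ge2\lambda_2V$. If all gains acted until consensus, Theorem 1 would give the bound $\tau(4\rho\lambda_2)$, which is $O(n/\sqrt\rho)$ for $\lambda\le\sqrt\rho/n$. This argument bounds only the time of the first collision.
- A static protocol $u_i=\sum_ja_{ij}\psi(x_j-x_i)$, with $\psi$ continuous, odd and increasing, needs time $n^2/(8\psi(1))$ on the unit path with $n$ even. Indeed, from $x_i(0)=i$ the gaps never exceed 1, by the maximum principle, while the middle edge must transport an amount $n^2/8$. Thus, for fixed $\rho$ and $\lambda\le\sqrt\rho/n$, protocol (E) still improves on each such protocol by a factor of order $\sqrt n$.

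## 5. Lower bounds on the consensus time

We use two networks. In each, the $z_k$ are free coordinates on the states considered.

**The path.** Apply (E) to the path $1,\dots,n$ with edge weights $a_k$ and $z_k=x_{k+1}-x_k$. If only edge $k$ is open, then $V=k(n-k)z_k^2/n$ and $Q_k=2a_k^2z_k^2$. Hence (4) holds with
$$\Omega_k=\frac{4\rho a_k^2n}{k(n-k)}.\tag{8}$$

**The comb.** Take a path with nodes $-M,\dots,-1,1,\dots,M$, and attach a leaf $k'$ to each node $k$ with $|k|\ge2$. All weights are 1, and $n=4M-2$. Apply (N) to states that are odd under reflection. This symmetry is preserved, and we name only the indices in the right half. If only node $k$ is open, then $V=(2k-1)z_k^2$, $Q_k=z_k^2$ and $\dot V=-4\Theta_k$. Hence (4) holds with
$$\Omega_k=\frac{4\rho}{2k-1}.\tag{9}$$

The indices *beyond* $o$ are the $k>o$, together with their leaves in the comb. We say that a solution *ends at $o$ at time $T$* if the following hold:

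- its consensus time is $T<\infty$;
- all indices beyond $o$ are initially closed;
- $z_o>0$ on $[0,T)$;
- $o$ is the only open index just before $T$.

Given $o$, define a new index $j$ and an auxiliary index $l$. On the path, $l=o+1$ and $j=o+2$. On the comb, $j=o+1$ and $l=j'$.

The next lemma is the main construction. The index $l$ gives $j$ a very small gain. This allows $z_j$ to stay small and positive, in an unstable balance, until just before $T$. Then $j$ takes over the remaining disagreement, $o$ closes, and the gain of $o$ stops dissipating.

**Lemma 3.** *Suppose that a solution ends at $o$ at time $T$, that $j$ exists, and that $\Omega_j>\lambda^2/4$. For every $\eta>0$, one can change $z_j(0)$ and $z_l(0)$ to nonzero values, keeping the other $z_k(0)$ fixed, so that the new solution ends at $j$ at a time greater than $T+\tau(\Omega_j)-\eta$.*

*Proof.* Choose $h<T/6$ so small that only $o$ is open in the old solution on $[T-3h,T)$. Put $t_*=T-2h$. For small $\zeta>0$ and $s\in[0,1]$, set
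$$z_j(0)=s\zeta,\qquad z_l(0)=\pm(1-s)\zeta/2,$$
with the plus sign on the path and the minus sign on the comb.

Let $W=z_j+z_l$. The indices beyond $j$ remain closed, so $W=x_{o+3}-x_{o+1}$ on the path and $W=x_j-x_o$ on the comb. In both cases,
$$c(z_j^2+z_l^2)\le Q_j\le C(z_j^2+z_l^2).\tag{10}$$
Let $S(s)$ be the first time at which $W=\zeta$, or $T-h$ if that is earlier. Note that $S(1)=0$, and that $W(0)<\zeta$ for $s<1$. In Steps 1–3, constants may depend on $h$ but not on $s$ or $\zeta$.

*Step 1: the new solution follows the old one until $S$.* On the path, $z_j$ and $z_l$ are nonnegative, so both are at most $\zeta$ on $[0,S]$.

On the comb, consider times at which $o$ and $l$ are open. Then $\dot x_o\le0$ and $\dot x_l\ge0$. If $j$ is open, then $\dot x_j\le0$, so $z_l=x_l-x_j$ is nondecreasing. If $j$ is closed, then $z_l=(x_l-x_o)/2$, which is again nondecreasing. Therefore, as long as $o$ is open,
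$$-(1-s)\zeta/2\le z_l\le0.\tag{11}$$
For such times up to $S$, it follows that $0\le z_j=W-z_l\le2\zeta$.

In either network, apply Lemma 2 up to the earlier of $S$ and the closing time of $o$. Its hypothesis holds, since any other index with $Q_k(x(0))=0$ is closed in both solutions. As $\zeta\to0$, the new states and gains converge to the old ones, uniformly in $s$ and time. The old $z_o$ is bounded below on $[0,T-h]$. Hence, for small $\zeta$, the index $o$ is open on $[0,S]$, and there
$$z_o\ge c,\qquad ct\le f_o\le Ct,\qquad \Theta_j\le C\zeta^2t.\tag{12}$$

*Step 2: some $s$ gives $S(s)=t_*$.* On the path, $Q_l\ge cz_o^2$. While $l$ is open and $t\le S$, this gives $f_l\ge ct/\zeta\ge f_o$, and so $\dot x_{o+1}=f_l-f_o\ge0$. Meanwhile the cluster containing agents $o+3,\dots,n$ moves down. Thus $W$ is nonincreasing while $l$ is open. In particular, $l$ is closed if $W(S)=\zeta$.

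When $l$ is closed and $o,j$ are open on the path,
$$\dot W=\tfrac12(f_o-f_j)-\frac{f_j}{n-j}.$$
On the comb, $\dot W=f_o-f_j$ whenever $o,j$ are open. In both situations,
$$\dot W\ge\tfrac12f_o-2f_j.\tag{13}$$

If $W(S)=\zeta$, then $z_j(S)\ge\zeta$. The estimates (12) extend slightly beyond $S$, with adjusted constants. They give $\dot W\ge(c-C\zeta)t>0$ just after $S$. Thus $W$ crosses the level $\zeta$ strictly, even when $S=0$.

For fixed $\zeta$, Lemma 2 shows that the solution depends continuously on $s$ as long as $o$ is open. Indeed, $Q_j$ and $Q_l$ are initially positive, except for $Q_l$ at $s=1$ on the comb. In that case (11) supplies the hypothesis of the lemma. Continuous dependence and strict crossing make $S$ continuous on $[0,1]$.

For $s=0$, the index $j$ is closed and $W=z_l\le\zeta/2$, so $S(0)=T-h$. Since $S(1)=0$, some $s\in(0,1)$ has $S(s)=t_*$. Fix such an $s$ for each small $\zeta$.

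*Step 3: only $o$ and $j$ are open at $t_*$.* We have seen that $l$ is closed on the path. On the comb, an open $l$ would make $x_l$ nondecreasing on $[0,t_*]$. But $|x_l-x_o|\le2\zeta$, and $x_o$ decreases by at least $ct_*^2/2$. This is impossible for small $\zeta$.

Suppose that an index $k\notin\{o,j,l\}$ were open at $t_*$. Then $z_k(0)\ne0$, so $\Theta_k\ge c$ on $[T-3h,t_*]$. By (2), the decrease of $V$ on this interval would exceed that of the old solution by at least $ch$ for small $\zeta$. This contradicts Step 1.

*Step 4: the oscillator restarts.* From now on, constants are also independent of $h$. We take $h$ small first, and then $\zeta$ small in terms of $h$. Step 1 and (2) give
$$ch\le V(t_*)\le Ch.$$
On $[t_*,T+1]$, all gains are at most $C$, and $\Theta_o\ge e^{-\lambda(T+1)}\Theta_o(T/2)\ge c$.

Let $t'$ be the first time after $t_*$ at which $o$ or $j$ closes. By (2), $t'-t_*\le Ch$. On $[t_*,t')$ we have $z_o,z_j\le C\sqrt h$, so $f_o\ge c/\sqrt h$.

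Recall that $z_j(t_*)=\zeta$. If $z_j$ is nondecreasing on $[t_*,t]$, then (10) gives
$$\Theta_j(t)\le C\big(\zeta^2+hz_j(t)^2\big),\tag{14}$$
and hence $f_j(t)\le Cz_j(t)\le C\sqrt h$. By (13), $\dot z_j(t)\ge1$ for small $h$. By continuation, $\dot z_j\ge1$ on all of $[t_*,t')$.

Thus $o$ closes at $t'$, the index $j$ stays open, and $z_j(t')\ge t'-t_*$. Using (2) once more,
$$ch\le V(t_*)\le V(t')+C(t'-t_*)\le Cz_j(t')^2+Cz_j(t').$$
Therefore $z_j(t')\ge ch$, and (14) yields
$$\frac{\Theta_j(t')}{z_j(t')^2}\le C\Big(\frac{\zeta^2}{h^2}+h\Big).$$

After $t'$, only $j$ is open. So $V$ obeys (4) with $\Omega=\Omega_j$, and the ratio $r=-\dot V/(\Omega_jV)$ starts from a value $r_0\le C(\zeta^2/h^2+h)$. The new consensus time is
$$t'+\int_{r_0}^\infty\frac{dr}{1-\lambda r+\Omega_jr^2}.$$
Since $t'\ge T-2h$, this exceeds $T+\tau(\Omega_j)-\eta$ when $h$ and then $\zeta$ are small enough. ∎

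**Theorem 3.** *Let $\rho>0$ and $\lambda\ge0$. For protocol* (E) *on any weighted path, with $\Omega_k$ as in* (8),
$$T^*\ge\max\Big\{\sum_{k\text{ odd}}\tau(\Omega_k),\ \sum_{k\text{ even}}\tau(\Omega_k)\Big\}.\tag{15}$$
*For unit weights this gives*
$$T^*\ge\frac{\pi}{8\sqrt\rho}\sum_{k=1}^{n-1}\sqrt{\frac{k(n-k)}n}=\Big(\frac{\pi^2}{64}-o(1)\Big)\frac{n^{3/2}}{\sqrt\rho}.$$
*For protocol* (N) *on the comb,*
$$T^*\ge\sum_{k=1}^M\tau\Big(\frac{4\rho}{2k-1}\Big)\ge\frac{n^{3/2}}{11\sqrt\rho}.\tag{16}$$
*When the sums are finite, these bounds hold already for the supremum over nondegenerate initial states.*

*Proof.* If some $\tau(\Omega_k)$ is infinite, the solution with only $k$ open never reaches consensus. So assume that all terms are finite.

On the path, start with only edge 1 open, or only edge 2, with a positive gap. Apply Lemma 3 repeatedly, with arbitrarily small $\eta$. This gives (15). In the final initial state, every edge is open or adjacent to an open edge, so the state is nondegenerate. For unit weights, bound the maximum below by half of the total and use (5).

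On the comb, start with only node 1 open and $z_1>0$. Apply Lemma 3 a total of $M-1$ times. All final $z_k(0)$ are nonzero, so the state is nondegenerate. By (5) and concavity, the sum in (16) is at least
$$\frac\pi{4\sqrt\rho}\sum_{k=1}^M\sqrt{2k-1}\ge\frac\pi{4\sqrt\rho}\int_0^M\sqrt{2u}\,du=\frac{\pi(2M)^{3/2}}{12\sqrt\rho}\ge\frac{n^{3/2}}{11\sqrt\rho}.\qquad∎$$

**Remark 3.**

- Consider unit-weight graphs with at most $n$ nodes, and let $\lambda\le\sqrt\rho/n$. Theorems 2 and 3 show that the worst-case time is $\Theta(n^{3/2}/\sqrt\rho)$ for (E). The same holds for (N) on graphs of degree at most three.
- For $\lambda=0$, (6), (7) and (15) give $\frac12\sum_k\tau(\Omega_k)\le T^*\le\sum_k\tau(\Omega_k)$ on every weighted path. If the weights of the even edges tend to infinity, the ratio of $T^*$ to the upper bound tends to one. So the constant in Theorem 1 is optimal.
- With equal averaging weights, the protocol in Theorem 5 of CWW is (E) with $\rho$ replaced by $n\rho$. Its worst-case time on the unit path is therefore at least of order $n/\sqrt\rho$, whereas the bound stated there is independent of $n$.

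## 6. Lower bounds in the presence of leakage and regularization

The gain conditions of Theorem 2 also have the correct order in $n$.

**Theorem 4.** *Let $\lambda>0$. In each of the following unit-weight cases, some nondegenerate initial state does not reach consensus in finite time.*

1. *Protocol* (E) *on the path with even $n\ge4$, if $\rho\le\lambda^2n^2/(32\pi^2)$.*
2. *Protocol* (N) *on a suitable tree of maximum degree three with $n=5B-3$ nodes, where $B\ge2$ is a power of two, if $\rho\le\lambda^2n^2/400$.*

*Proof.* In the first case, take
$$x_{2i-1}(0)=x_{2i}(0)=-\cos\frac{(2i-1)\pi}n,\qquad 1\le i\le n/2.$$
The values of the pairs form a Laplacian eigenvector of the path with $n/2$ nodes, with eigenvalue $\sigma=4\sin^2(\pi/n)$. Exactly the even edges are open, and $Q_k=2z_k^2$ on them. The state is nondegenerate.

Substitution shows that the solution is $x(t)=\sqrt{y(t)}\,x(0)$, with $\Theta_k=\beta(t)z_k(0)^2$ on open edges, where
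$$\dot y=-\sigma\beta,\qquad\dot\beta=-\lambda\beta+2\rho y,\qquad y(0)=1,\quad\beta(0)=0.$$
Thus $y$ obeys (4) with $\Omega=2\rho\sigma\le8\pi^2\rho/n^2\le\lambda^2/4$, and it never vanishes.

In the second case, take two complete binary trees with $B$ leaves each, and join their roots by a path of $B$ edges. Set $z_i(0)=1$ on the leaves of one tree, $z_i(0)=-1$ on those of the other, and $z_i(0)=0$ elsewhere. Every edge has a nonzero gap, so the state is nondegenerate.

By symmetry, all leaves keep a common value $|z_i|=z$ and a common gain $\theta$, with $\dot\theta=-\lambda\theta+\rho z^2$. Each edge of the joining path has gap $Bz$. Hence $V=Az^2$ for a constant $A\ge B^3$. Since $\dot V=-4B\theta$, equation (4) holds with $\Omega=4B\rho/A\le4\rho/B^2\le\lambda^2/4$. ∎

The lower bounds have counterparts for the smooth protocols, where no convention about singularities is needed.

**Theorem 5.** *Suppose that the sliding solution from a nondegenerate state $x^0$ has not reached consensus at time $t$. Then the same is true for all initial states near $x^0$. Moreover, for every $\gamma>0$ and $K>0$, the regularized solution from $Rx^0$ satisfies $\max_{i,j}|x_i-x_j|>K$ throughout $[0,t]$, for all sufficiently large $R$.*

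*Proof.* The first assertion follows from Lemma 2. For the second, divide the state by $R$ and the gains by $R^2$. This gives the solution from $x^0$ with parameter $\gamma/R^2$. By Lemma 2, it converges uniformly on $[0,t]$ to the sliding solution, whose disagreement is bounded away from zero there. ∎

**Remark 4.**

- Theorem 5 applies to the nondegenerate states of Theorems 3 and 4. Their lower bounds therefore hold for the regularized protocols, even if consensus is replaced by any fixed bound on the disagreement.
- The slow states of Theorem 3 fill a nonempty open set, but they are finely tuned and span many scales. They determine the order of a fixed-time guarantee and need not describe typical runs.

## 7. Illustrative examples

All weights are 1, and the values are computed from the formulas above.

**Example 1.** Apply (N) with $\rho=\lambda=2$, the parameters of Example 1 in CWW. Their bound is about $1.19$ on every connected graph. On the path with nine agents and $x_i(0)=i$, only the two ends are open. Equation (4) holds with $\Omega=4\rho/8=1$. Hence $V(t)=(1+t)e^{-t}V(0)$, which is never zero.

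**Example 2.** Apply (E) on the path with $n=50$, $\lambda=1$ and $\rho=7$. The condition $\rho>n\lambda^2/8$ of CWW holds, and their bound is about $18.1$. However, $\rho<n^2/(32\pi^2)\approx7.92$. By Theorem 4, finite-time consensus fails.

**Example 3.** Apply (E) on the path with $n=16$, $\rho=1$ and $\lambda=0.1$. The bound of CWW is $\pi/0.35<9$. Seven restarts along the odd edges give
$$T^*\ge\frac\pi8\big(\sqrt{15}+\sqrt{39}+\sqrt{55}+\sqrt{63}\big)>10.$$
Theorem 2 shows that fixed-time consensus does hold here, with $T^*<23.6$.

## 8. Conclusions

The reciprocal protocols of CWW achieve fixed-time consensus, but they require larger gains and more time than originally stated. For unit weights, the worst-case gain threshold is $\rho/\lambda^2=\Theta(n^2)$. When $\lambda\le\sqrt\rho/n$, the worst-case consensus time is $\Theta(n^{3/2}/\sqrt\rho)$. For the node-based protocol, both statements concern graphs of degree at most three. The following questions remain open:

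- the leading constant for (E) with $\lambda=0$, which lies between $\pi^2/64$ and $\pi^2/32$;
- the worst-case order for (N) when degrees are unbounded;
- the consensus time from random initial states.

## References

Brenier, Y., Grenier, E. (1998). Sticky particles and scalar conservation laws. *SIAM Journal on Numerical Analysis*, 35, 2317–2328.

Calvez, V., Corrias, L. (2013). Blow-up dynamics of self-attracting diffusive particles driven by competing convexities. arXiv:1301.7075.

Chen, Y., Wang, F., Wang, B. (2021). A novel class of fixed-time consensus protocols for multi-agent systems with simple dynamics. arXiv:2109.15094.

Olfati-Saber, R., Murray, R. M. (2004). Consensus problems in networks of agents with switching topology and time-delays. *IEEE Transactions on Automatic Control*, 49, 1520–1533.

Olshevsky, A. (2014). Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control. arXiv:1411.4186.

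Parsegov, S. E., Polyakov, A. E., Shcherbakov, P. S. (2013). Fixed-time consensus algorithm for multi-agent systems with integrator dynamics. *4th IFAC Workshop on Distributed Estimation and Control in Networked Systems*.

Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Transactions on Automatic Control*, 57, 2106–2110.

Utkin, V. I. (1992). *Sliding Modes in Control and Optimization*. Springer.

Ważewski, T. (1947). Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Annales de la Société Polonaise de Mathématique*, 20, 279–313.

Zuo, Z., Ke, R., Han, Q.-L. (2023). Fully distributed adaptive practical fixed-time consensus protocols for multi-agent systems. *Automatica*, 157, 111248.

Zuo, Z., Tie, L. (2014). A new class of finite-time nonlinear consensus protocols for multi-agent systems. *International Journal of Control*, 87, 363–370.
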